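\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\R}{\mathbb{R}}

\title{How Much Randomness Does Online Balanced Experimental Design Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many random bits an online experimental design needs in order to balance an arbitrary sequence of $n$ covariate vectors in the unit ball of $\R^d$. A deterministic design can be forced to have imbalance $\sqrt n$, while recent designs that draw new randomness for every unit keep it bounded. We show that with $b\le\frac12\log_2 n$ bits and $d\ge2$, the optimal expected imbalance is of order $\sqrt n\min\{1,d\,2^{-b}\}$: after the first $\log_2 d$ bits, each further bit halves the imbalance. In fixed dimension, $\frac12\log_2 n\pm O(1)$ bits are therefore necessary and sufficient for bounded expected imbalance. This is half the number needed for a bounded mean square or for a ridge regression guarantee. When $d\ge5$, the lower bound holds even for designs that need only succeed with probability one percent. Our algorithm is explicit, runs in time polynomial in $n$ and $d$, and extends to multiple treatments.
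\end{abstract}

\section{Introduction}

Randomization does two jobs in a sequential experiment. The familiar one is to protect the estimate against features of the units that the experimenter did not measure \citep{efron}. The other is to make balance on the \emph{measured} covariates possible at all. If assignments are deterministic, each arriving covariate vector can be orthogonal to the current imbalance, and the imbalance then grows like $\sqrt n$ whatever the design does \citep{spencer}.

\citet{arbour} make randomization one of their four requirements for an online design, and their Balancing Walk Design tosses a new biased coin for each unit. They analyze arrivals that cannot react to these coins and set aside the fully adversarial case. We ask how much of the randomization is needed, and for which of its two jobs.

A design that uses $b$ random bits is a table with one row per unit and $N=2^b$ columns, which we call seeds. The rows are filled in online by a deterministic rule, and one column, drawn in advance, is applied to the units. If $N$ is small, the whole randomization distribution can be published and enumerated. The table can also be read as $N$ concurrent experiments on a single stream of fully adversarial arrivals. Our question is how many of its columns can be kept balanced. We give three answers.

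First, a deterministic algorithm keeps the average imbalance of the columns at $O(d+d\sqrt n/N)$. The gain is a factor $N$, and not the factor $\sqrt N$ that averaging over independent runs would suggest.

Second, this is optimal in $n$, $d$ and $N$ whenever $d\le N\le\sqrt n$. For the average this is easy, since an adversary can ruin $d-1$ columns. One might hope to give up on those and save the rest. We show that for $d\ge5$ the adversary can drive $99\%$ of the columns to imbalance $\Omega(d\sqrt n/N)$ simultaneously.

Third, the two jobs have different prices. In fixed dimension, balance takes about $\sqrt n$ seeds. Bounded accidental bias, and hence the ridge regression guarantee, takes at least order $n$.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:method} gives the algorithm and the results, which are proved in the appendix.

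\section{Related Work}
\label{sec:related}

The offline benchmark is the Gram--Schmidt Walk design of \citet{harshaw}. The online design of \citet{arbour} builds on the self-balancing walk \citep{als} and kernel thinning \citep{dm}, and loses a logarithmic factor. Following \citet{lss}, \citet{krr} obtained signed sums that are sub-Gaussian with an absolute constant, and \citet{adenali} did so in linear time. The designs of \citet{arbour} and \citet{adenali} draw new randomness at every step, and none of these works bounds the amount that is necessary.

Online algorithms with few random bits are called barely random \citep{rws,komm}. Designs with few possible assignments appear in the literature on restricted randomization \citep{bailey}. We know of no earlier trade-off between randomness and online discrepancy. The best bound we can extract from known results samples random tapes for the algorithm of \citet{adenali}, as in \citet{newman}. This is nonconstructive and uses $O(nd\log n)$ seeds (Proposition~\ref{prop:ridge}). Any method that controls the mean square of the imbalance, as this one does, needs $\Omega(n)$ seeds in fixed dimension (Theorem~\ref{thm:lower}). Our algorithm needs $O(\sqrt n)$.

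We borrow several tools. The linear restoring drift is that of \citet{als}. Moving along linear dependencies until few coordinates are fractional goes back to \citet{bf} and \citet{bg}, and underlies the cube method \citep{dt}. We apply it across seeds and not across units. Advancing many copies of a Markov chain jointly is also the idea behind rotor-router walks \citep{cs} and array quasi-Monte Carlo \citep{llt}. Our potential combines a matrix barrier, in the spirit of \citet{bss}, with the diagonal weights of Pietsch factorization \citep[see][]{tropp}.

\section{Background and Problem Setting}
\label{sec:problem}

Units $i=1,\dots,n$ arrive with covariates $x_i\in\R^d$, $\|x_i\|\le1$, which form the rows of $X$. The norm is Euclidean, $n$ is known, and $C$ denotes absolute constants. Unit $i$ immediately receives a treatment $z_i\in\{\pm1\}$ and has potential outcomes $Y_i(\pm1)$. The imbalance after $i$ units is $w_i=\sum_{s\le i}z_sx_s$.

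The estimand is $\tau=\frac1n\sum_i(Y_i(1)-Y_i(-1))$ and the estimator is $\hat\tau=\frac2n\sum_iz_iY_i(z_i)$. With $\mu_i=(Y_i(1)+Y_i(-1))/2$,
\begin{equation}\label{eq:error}
\hat\tau-\tau=\tfrac2n\,z^\top\mu .
\end{equation}

\subsection{Randomness in sequential design}

\begin{definition}[Design with $N$ seeds]
A design with $N$ seeds consists of signs $z_{i,j}$, $j\in[N]$, that are deterministic measurable functions of $x_1,\dots,x_i$, and a random seed $J\in[N]$. Unit $i$ receives $z_i=z_{i,J}$. We write $w_{i,j}=\sum_{s\le i}z_{s,j}x_s$.
\end{definition}

An online algorithm that uses at most $b$ fair bits is a design with $2^b$ equally likely seeds. The adversary is oblivious: it knows the design, and so can compute every column, but it does not see $J$.

One extra bit can be used to flip all signs. This leaves $\|w_i\|$ unchanged and makes every treatment probability exactly $1/2$, so $\hat\tau$ is unbiased. We call the result the \emph{symmetrized} design.

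The \emph{greedy rule} keeps the sum $u$ of the signed vectors it has handled and picks a sign $z$ with $z\,u^\top x\le0$. Each unit adds at most $1$ to $\|u\|^2$, so $\|u\|\le\sqrt n$.

\section{Online Assignment of Treatments}
\label{sec:method}

Algorithm~\ref{alg:main} splits the imbalance of each seed into accounts,
\begin{equation}\label{eq:split}
w_j=o_j+\sum_{\ell=0}^h v_{\ell,j}.
\end{equation}
Each account exerts a linear restoring drift, and these drifts add up to a fractional assignment $y_j\in[-1,1]$. It remains to turn the $y_j$ into signs.

Almost all of this rounding can be arranged to cancel across seeds. The cancelling part is charged to the accounts $v_{\ell,j}$, which then stay bounded on average for any number of units. Several levels $\ell$ are needed because a seed with a large account must not be charged further, or its drift could leave $[-1,1]$.

At most $2d$ seeds per unit remain fractional. Their rounding errors go to the overflow accounts $o_j$. We control $\sum_j\|o_j\|$ with weights $p_j$ and a determinant barrier. A seed whose overflow becomes very large is retired to the greedy rule, and this happens to only $O(d)$ seeds.

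\textbf{Notation:} When $N\ge d$, let $h$ be the largest integer with $8^{-h}N\ge d$, and put
\[
N_\ell=8^{-\ell}N,\qquad L_\ell=2^{\ell+9}d,\qquad \theta_\ell=\frac{2^{-\ell}}{8L_\ell},\qquad \theta=\frac1{4\sqrt n},\qquad \Lambda=\frac{2d}{\theta}=8d\sqrt n .
\]

\begin{algorithm}[t]
\caption{assigns each arriving vector one sign for each of $N$ seeds.}
\label{alg:main}
\begin{algorithmic}
\STATE If $N<d$ or $\sqrt n<8d$, use the greedy rule for every seed. Otherwise:
\STATE Make all seeds active, with $v_{\ell,j}=o_j=0$ and $p_j=1$.
\FOR{each arriving vector $x=x_i$}
\STATE \textbf{Drift.} For each active $j$, set $y_j\gets-x^\top(\theta o_j+\sum_\ell\theta_\ell v_{\ell,j})$. Then set
\STATE \quad $o_j\gets(I-\theta xx^\top)o_j$ and $v_{\ell,j}\gets(I-\theta_\ell xx^\top)v_{\ell,j}$ for all $\ell$.
\FOR{$\ell=0,\dots,h$}
\STATE \textbf{Cancel.} Let $D_\ell$ be the set of active $j$ with $|y_j|<1$ and $\|v_{\ell,j}\|\le L_\ell$.
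\STATE Find $y'\in[-1,1]^{D_\ell}$ with $\sum_{j\in D_\ell}(y'_j-y_j)v_{\ell,j}=0$ and at most $d$ entries in $(-1,1)$.
\STATE For $j\in D_\ell$, set $v_{\ell,j}\gets v_{\ell,j}+(y'_j-y_j)x$ and then $y_j\gets y'_j$.
\ENDFOR
\STATE $F\gets\{\text{active }j:|y_j|<1\}$
\WHILE{$F\neq\emptyset$}
\STATE \textbf{Round.} Remove a seed $j$ from $F$, then set
\STATE \quad $H\gets\Lambda I-\sum_{\text{active }j'\ne j}o_{j'}o_{j'}^\top/p_{j'}-|F|\,xx^\top$.
\STATE Choose $z\in\{\pm1\}$ to minimize $R'=o'^\top H^{-1}o'$, where $o'=o_j+(z-y_j)x$.
\STATE $o_j\gets o'$, \ $p_j\gets1+R'$, \ $y_j\gets z$
\ENDWHILE
\STATE \textbf{Output} $z_{i,j}=y_j$ for active seeds and the greedy sign for retired seeds.
\STATE \textbf{Retire} each active $j$ with $\|o_j\|>2\sqrt n$: freeze its accounts and weight, and start a new greedy run for it.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main]\label{thm:main}
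For every covariate sequence and every $i\le n$, Algorithm~\ref{alg:main} satisfies
\begin{enumerate}
\item $\frac1N\sum_j\|w_{i,j}\|\le C\,(d+d\sqrt n/N)$;
\item $\frac1N\sum_j\|w_{i,j}\|^2\le C\,(d^2+dn/N)$;
\item $\max_j\|w_{i,j}\|\le C\sqrt n$, provided that $N\le\sqrt n$.
\end{enumerate}
It uses $O(N(d^3+d\log N))$ real arithmetic operations and comparisons per unit.
\end{theorem}

\subsection{Balance}

The first part of the next theorem is the argument of \citet{spencer} applied to several seeds. The second part is the substantial one.

\begin{theorem}[Lower bound]\label{thm:lower}
Consider any design with $N$ seeds and any distribution of $J$.
\begin{enumerate}
\item If $d\ge2$, there is a covariate sequence with
\[
\E\|w_n\|\ge\sqrt n\min\{1,\tfrac{d-1}N\}\qquad\text{and}\qquad\E\|w_n\|^2\ge n\min\{1,\tfrac{d-1}N\}.
\]
\item If $d\ge5$, there is a covariate sequence such that, for every $\delta\in(0,1)$,
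\[
\Pr\Big(\|w_n\|\ge\tfrac{\delta^2}{42}\sqrt n\,\min\{1,\tfrac dN\}\Big)\ge1-\delta .
\]
\end{enumerate}
\end{theorem}

For the second part, the adversary unbalances one small group of seeds at a time. It stores the damage in a subspace that later covariates avoid, and it perturbs that subspace at random to take in each new group. The design can try to make these perturbations cancel what is already stored. When the subspace has dimension at least three this fails, for the same reason that Brownian motion in $\R^3$ does not return to the origin.

\begin{corollary}[Price of balance]\label{cor:bits}
Let $d\ge2$ and $2^b\le\sqrt n$. Among online designs that use $b$ fair bits, the smallest worst-case value of $\E\|w_n\|$ is
\[
\Theta\big(\sqrt n\,\min\{1,d\,2^{-b}\}\big),
\]
with absolute constants. For fixed $d\geq 2$, bounded $\E\|w_n\|$ takes $\frac12\log_2n\pm O(1)$ bits, and bounded $\E\|w_n\|^2$ takes $\log_2n\pm O(1)$ bits. For fixed $d\ge5$, bounded imbalance with any fixed probability in $(0,1)$ also takes $\frac12\log_2n\pm O(1)$ bits.
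\end{corollary}

Since Algorithm~\ref{alg:main} is deterministic, its guarantee holds when arrivals react to every column of the table.

\begin{corollary}[Fully adversarial arrivals]\label{cor:adv}
Let $d\ge5$ and $1\le m\le N/2$, with $N\le\sqrt n$. Suppose that $N$ experiments share one stream of units, chosen by an adversary who sees all past assignments. The smallest bound that a deterministic strategy can guarantee on the $m$th largest of the $N$ final imbalances is $\Theta(\sqrt n\min\{1,d/m\})$.
\end{corollary}

\subsection{Error bounds}

When the residuals are noise, balance translates directly into precision.

\begin{proposition}\label{prop:ate}
Let $\mu=X\beta+\varepsilon$, where $\varepsilon$ is independent of the seed and has uncorrelated, mean zero entries of variance at most $\sigma^2$. The symmetrized Algorithm~\ref{alg:main}, with a uniform seed, gives an unbiased estimator with
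\[
\E|\hat\tau-\tau|\le\frac{2\sigma}{\sqrt n}+Cd\,\|\beta\|\Big(\frac1n+\frac1{N\sqrt n}\Big).
\]
\end{proposition}

Protection against arbitrary residuals costs more. Let $Q=(\frac12I+\frac12XX^\top)^{-1}$. A bound $\Cov(z)\preceq\kappa Q$ is the ridge regression guarantee of \citet{harshaw} and \citet{arbour}, at robustness parameter $1/2$ and with loss $\kappa$. The following statement uses only standard arguments, and we include it for comparison.

\begin{proposition}[Ridge Connection]\label{prop:ridge}
A design with $N$ seeds, $\E z=0$ and $\Cov(z)\preceq\kappa Q$ has $N\ge n/(2\kappa)$. Conversely, there is an online design with $O(nd\log 2n)$ equally likely seeds such that $\E z=0$ and $\Cov(z)\preceq432\,Q$ for every covariate sequence.
\end{proposition}

In fixed dimension, the ridge guarantee with a constant loss thus takes $(1+o(1))\log_2n$ bits, twice as many as balance.

\subsection{Multiple Treatments}

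Suppose there are $k$ treatments with equal target probabilities. Represent treatment $s$ by $a_s=e_s-\frac1k\mathbf 1\in\R^k$. Let $W_{i,j}\in\R^{d\times k}$ be the sum of $x\,a^\top$ over the first $i$ units, where $a$ represents the treatment given by seed $j$. The covariate sums of any two treatment groups differ in norm by at most $\sqrt2\,\|W_{i,j}\|_\op$.

A tree of binary designs, as in \citet{arbour}, would need seeds at each of its levels. We avoid this by rounding in the simplex directly.

\begin{theorem}\label{thm:multi}
There is a design with $N$ seeds and $k$ treatments such that, for every covariate sequence and every $i\le n$,
\[
\frac1N\sum_j\|W_{i,j}\|_\op\le C\Big(dk+\frac{d\sqrt n}N\Big).
\]
\end{theorem}

The term that depends on $n$ does not grow with $k$. A uniform cyclic shift of the treatment labels makes all probabilities exactly $1/k$, at the cost of a factor $k$ in the number of seeds.

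\section{Conclusion}

Once a design has $\log_2 d$ random bits, each further bit halves the best achievable imbalance, until there are $\frac12\log_2n$ of them. In fixed dimension the imbalance is then bounded, and a second batch of about the same size is the price of robustness.

Two gaps remain. The bound of Theorem~\ref{thm:main} levels off at $O(d)$, while unlimited randomness gives $O(\sqrt d)$, and we do not determine the trade-off between these two values. The lower bound in probability is proved only for $d\ge5$, so for $d\in\{2,3,4\}$ fewer bits may suffice if a small failure probability is allowed. We also note that the work per unit grows with $N$, that the constants are not optimized, and that we report no simulations.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

If $N<d$ or $\sqrt n<8d$, the greedy bound $\|w_{i,j}\|\le\sqrt n$ gives all three claims. So assume that $N\ge d$ and $\sqrt n\ge8d$. Sums over $j$ run over active seeds unless stated otherwise.

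For $0<\eta\le1$ and $\|x\|\le1$, the matrix $A=I-\eta xx^\top$ satisfies
\begin{equation}\label{eq:contract}
\|A\|_\op\le1,\qquad\det A\ge1-\eta,\qquad A^2=I-(2\eta-\eta^2\|x\|^2)xx^\top\preceq I-\eta xx^\top .
\end{equation}

The Drift step adds $y_jx$ to the sum of the accounts of seed $j$. Every later change of $y_j$ adds the same multiple of $x$ to one of its accounts. Hence \eqref{eq:split} holds for active seeds after each unit.

The vector $y'$ in the Cancel step exists by the usual argument. While more than $d$ entries are fractional, take a linear dependence among $d+1$ of the corresponding vectors $v_{\ell,j}$, and move along it until an entry reaches $\pm1$.

Put $\lambda_\ell=8N_\ell/\theta_\ell=2^{15-\ell}dN$, and note that $d\lambda_\ell/L_\ell^2=N_{\ell+1}$.

\begin{lemma}\label{lem:cancel}
After each unit, for every level $\ell$,
\begin{equation}\label{eq:inv}
\max_j\|v_{\ell,j}\|\le2L_\ell\qquad\text{and}\qquad M_\ell:=\sum_jv_{\ell,j}v_{\ell,j}^\top\preceq\lambda_\ell I .
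\end{equation}
For each unit, the Drift step produces $y_j\in[-1,1]$, and the set $F$ starts with at most $2d$ elements.
\end{lemma}

\begin{proof}
The bounds hold initially. Assume them before the current unit. Active seeds have $\|o_j\|\le2\sqrt n$, so
\[
|y_j|\le2\theta\sqrt n+\sum_\ell2\theta_\ell L_\ell\le\tfrac12+\tfrac12 .
\]
By \eqref{eq:contract}, after the Drift step
\begin{equation}\label{eq:slack}
M_\ell\preceq\lambda_\ell I-\theta_\ell\lambda_\ell\,xx^\top=\lambda_\ell I-8N_\ell\,xx^\top .
\end{equation}
Taking traces, at most $d\lambda_\ell/L_\ell^2=N_{\ell+1}$ seeds have $\|v_{\ell,j}\|>L_\ell$. A seed that is fractional after level $\ell$ is either one of these or one of at most $d$ members of $D_\ell$. So at most $d+N_{\ell+1}$ seeds are fractional after level $\ell$. Since $N_\ell\ge d$ for $\ell\le h$, and $|D_0|\le N$, we get $|D_\ell|\le2N_\ell$ for all $\ell\le h$. Since $N_{h+1}<d$, we get $|F|\le2d$.

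Write $\epsilon_j=y'_j-y_j\in[-2,2]$. The Cancel step at level $\ell$ adds to $M_\ell$ the matrix
\[
x\Big(\sum_{j\in D_\ell}\epsilon_jv_{\ell,j}\Big)^{\!\top}+\Big(\sum_{j\in D_\ell}\epsilon_jv_{\ell,j}\Big)x^\top+\sum_{j\in D_\ell}\epsilon_j^2\,xx^\top .
\]
The first two terms vanish and the third is at most $8N_\ell\,xx^\top$. By \eqref{eq:slack}, $M_\ell\preceq\lambda_\ell I$ again. Only accounts of norm at most $L_\ell$ are changed, and they move by at most $2\le L_\ell$. Finally, retiring a seed only decreases $M_\ell$.
\end{proof}

We turn to the overflow accounts. Let $\psi(p)=p-1-\log p\ge0$. The next lemma says that one rounding is paid for by one copy of $xx^\top$.

\begin{lemma}\label{lem:round}
Let $y\in[-1,1]$ and $p>0$, and suppose that $T=H-xx^\top-oo^\top/p\succ0$. Choose $z\in\{\pm1\}$ to minimize $R'=o'^\top H^{-1}o'$, where $o'=o+(z-y)x$. Put $p'=1+R'$ and $T'=H-o'o'^\top/p'$. Then $T'\succ0$ and
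\[
\psi(p')-\log\det T'\le\psi(p)-\log\det T .
\]
\end{lemma}

\begin{proof}
Let $H_0=H-xx^\top\succ0$ and $R=o^\top H_0^{-1}o$. Since $T\succ0$ we have $R<p$, and $\det T=(1-R/p)\det H_0$. Therefore
\begin{equation}\label{eq:before}
\psi(p)-\log\det T=R+\psi(p-R)-\log\det H_0\ge R-\log\det H_0 .
\end{equation}
Likewise, $R'<p'$ gives $T'\succ0$, and $p'-R'=1$ gives
\begin{equation}\label{eq:after}
\psi(p')-\log\det T'=R'-\log\det H .
\end{equation}
Let $\xi=x^\top H^{-1}x$. For a random sign $z$ with mean $y$, the expectation of $o'^\top H^{-1}o'$ is $o^\top H^{-1}o+(1-y^2)\xi$. As $H^{-1}\preceq H_0^{-1}$, the minimizing sign has $R'\le R+\xi$. Also $\det H_0=(1-\xi)\det H$, so $\log\det H-\log\det H_0\ge\xi$. Comparing \eqref{eq:before} with \eqref{eq:after} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:barrier}
Every matrix $H$ formed by the algorithm is positive definite. After each unit, both before and after the Retire step,
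\[
\sum_jo_jo_j^\top/p_j\prec\Lambda I\qquad\text{and}\qquad\sum_{j\in[N]}\psi(p_j)\le\sqrt n .
\]
\end{lemma}

\begin{proof}
Let $S=\Lambda I-\sum_jo_jo_j^\top/p_j$, and define
\[
\Phi=\sum_{j\in[N]}\psi(p_j)-\log\det(S/\Lambda).
\]
Initially $S=\Lambda I$ and $\Phi=0$. Suppose that $S\succ0$ before the current unit, and let $A=I-\theta xx^\top$.

During the rounding loop, consider the matrix
\[
T=\Lambda I-\sum_jo_jo_j^\top/p_j-|F|\,xx^\top,
\]
formed from the current values. At the start of the loop $|F|\le2d=\theta\Lambda$, so \eqref{eq:contract} gives
\[
T=ASA+\Lambda(I-A^2)-|F|\,xx^\top\succeq ASA\succ0 .
\]
Hence $\log\det T\ge\log\det S+2\log(1-\theta)\ge\log\det S-3\theta$.

Each Round step changes $T$ and $p_j$ exactly as in Lemma~\ref{lem:round}. So $H\succ0$, $T$ stays positive definite, and $\sum_{j\in[N]}\psi(p_j)-\log\det T$ does not increase. At the end of the loop $F$ is empty and $T$ is the new $S$. Retiring a seed increases $S$ and leaves the weights unchanged.

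Thus $\Phi$ grows by at most $3\theta$ per unit, and $\Phi\le3\theta n\le\sqrt n$ throughout. Since $S\preceq\Lambda I$, we have $\sum_{j\in[N]}\psi(p_j)\le\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $p\ge4$ we have $\psi(p)\ge p/4$. Call a seed \emph{heavy} if $p_j>\sqrt n/(2d)$, and note that this threshold is at least $4$. Lemma~\ref{lem:barrier} gives
\begin{equation}\label{eq:three}
\sum_{j\in[N]}p_j\le4N+4\sqrt n,\qquad\#\{\text{heavy seeds}\}\le8d,\qquad\sum_j\frac{\|o_j\|^2}{p_j}\le d\Lambda=8d^2\sqrt n .
\end{equation}

\emph{Active seeds.} By Cauchy--Schwarz and \eqref{eq:three},
\[
\sum_j\|o_j\|\le\big(32d^2(n+N\sqrt n)\big)^{1/2}\le6d(\sqrt n+N).
\]
Treating heavy seeds separately, and using $\|o_j\|\le2\sqrt n$ for them,
\[
\sum_j\|o_j\|^2\le\frac{\sqrt n}{2d}\cdot8d^2\sqrt n+8d\cdot4n=36dn .
\]
Let $v_j=\sum_\ell v_{\ell,j}$. We have $\sum_\ell\sqrt{\lambda_\ell}\le620\sqrt{dN}$, so \eqref{eq:inv} and the triangle inequality give
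\[
\|v_j\|\le620\sqrt{dN},\qquad\Big(\sum_j\|v_j\|^2\Big)^{1/2}\le620\,d\sqrt N,\qquad\sum_j\|v_j\|\le620\,dN .
\]

\emph{Retired seeds.} When seed $j$ retires, Lemma~\ref{lem:barrier} gives $p_j>\|o_j\|^2/\Lambda>\sqrt n/(2d)$. It is therefore heavy from then on, and at most $8d$ seeds ever retire. Its frozen accounts satisfy $\|o_j\|\le2\sqrt n+2$ and $\|v_j\|\le620\sqrt{dN}$, the latter because the proof of Lemma~\ref{lem:cancel} establishes \eqref{eq:inv} before the Retire step. Its greedy run contributes at most $\sqrt n$. Hence
\begin{equation}\label{eq:single}
\|w_{i,j}\|\le620\sqrt{dN}+4\sqrt n .
\end{equation}

Adding the two contributions and using $d\le N$ gives
\[
\sum_{j\in[N]}\|w_{i,j}\|\le C(dN+d\sqrt n),\qquad\sum_{j\in[N]}\|w_{i,j}\|^2\le C(d^2N+dn).
\]
The bound \eqref{eq:single} also holds for active seeds. When $d\le N\le\sqrt n$, it gives the third claim.

For the running time, the Drift step takes $O(Nd(h+1))$ operations. The Cancel steps solve at most $N$ linear systems of size $O(d)$, since each one fixes a sign. The Round steps take $O(Nd^2+d^4)$ operations in total.
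\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

For the first part, take the $\min\{N,d-1\}$ most likely seeds. Let each $x_i$ be a unit vector orthogonal to their current imbalances. Each of these seeds ends with $\|w_{n,j}\|^2=n$, and their total probability is at least $\min\{1,(d-1)/N\}$.

The second part rests on a classical fact from potential theory. We use the convention $1/0=\infty$.

\begin{lemma}\label{lem:newton}
Let $r\ge3$, $a\in\R^r$, $\sigma\ge0$ and $g\sim\mathcal N(0,I_r)$. Then
\[
\E\,\frac1{\|a+\sigma g\|}\le\min\Big\{\frac1{\|a\|},\ \frac1{\sigma\sqrt{r-2}}\Big\}.
\]
\end{lemma}

\begin{proof}
The function $1/\|u\|$ is superharmonic on $\R^r$, with Laplacian $(3-r)\|u\|^{-3}$ away from its pole. So its mean over the sphere of radius $t$ about $a$ is at most $1/\|a\|$. That mean equals $\E(\|a\|^2+t^2+2\|a\|t\,\omega_1)^{-1/2}$ for a uniform unit vector $\omega$. This is symmetric in $\|a\|$ and $t$, so the mean is also at most $1/t$. Now condition on $t=\sigma\|g\|$ and use $\E\|g\|^{-1}\le(\E\|g\|^{-2})^{1/2}=(r-2)^{-1/2}$.
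\end{proof}

Let $r=\lceil d/2\rceil$ and $s=d-1-r$. For $d\ge5$ we have $r\ge3$, $r-2\ge d/6$ and $s\ge d/5$. Divide the seeds into $K=\lceil N/s\rceil$ groups of size at most $s$. Then $1/K\ge\frac16\min\{1,d/N\}$, so it suffices to find a sequence for which
\begin{equation}\label{eq:goal}
\Pr\big(\|w_n\|<\delta^2\sqrt n/(7K)\big)\le\delta\qquad\text{for all }\delta\in(0,1).
\end{equation}
If $K>n$, one unit vector followed by zeros will do, as then $\|w_n\|=1$. Otherwise let $m=\lfloor n/K\rfloor\ge n/(2K)$.

\emph{The construction.} Let $G_1,\dots,G_K$ be independent $d\times r$ matrices with independent standard Gaussian entries. Put $U_0=0$ and $U_t=G_1+\dots+G_t$.

The sequence consists of $K$ rounds of $m$ units each, followed by zeros. In round $t$, each covariate is a unit vector orthogonal to the columns of $U_{t-1}$ and to the current imbalances of the seeds in group $t$. There are at most $r+s=d-1$ constraints, so such a vector exists, and we pick it by a fixed measurable rule. The sequence depends on the design and on the Gaussian matrices, but not on $J$.

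\emph{The analysis.} Let $w_j^t$ be the imbalance of seed $j$ after round $t$. It is a function of $G_1,\dots,G_{t-1}$. If $j$ is in group $t$, every unit of that round adds $1$ to its squared norm, so $\|w_j^t\|^2\ge m$.

Put $a_j^t=U_t^\top w_j^t\in\R^r$, with $a_j^0=0$. The covariates of round $t$ are orthogonal to the columns of $U_{t-1}$, so for every seed
\[
a_j^t=a_j^{t-1}+G_t^\top w_j^t .
\]
Given $G_1,\dots,G_{t-1}$, the last term has distribution $\mathcal N(0,\|w_j^t\|^2I_r)$. Apply the second bound of Lemma~\ref{lem:newton} in the round belonging to the group of $j$, and the first bound in every later round. This gives
\[
\E\,\|a_j^K\|^{-1}\le\big(m(r-2)\big)^{-1/2}\qquad\text{for every }j.
\]

A standard Gaussian $d\times r$ matrix has expected operator norm at most $\sqrt d+\sqrt r$ \citep{ds}. Hence $\E\|U_K\|_\op\le2\sqrt{Kd}$. Since $\|a_j^K\|\le\|U_K\|_\op\|w_{n,j}\|$, Cauchy--Schwarz yields
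\[
\E\,\|w_{n,j}\|^{-1/2}\le\Big(\frac{2\sqrt{Kd}}{\sqrt{m(r-2)}}\Big)^{1/2}\le\Big(\frac{7K}{\sqrt n}\Big)^{1/2}.
\]

Average this over $J$, and fix values of the Gaussian matrices for which $\E_J\|w_{n,J}\|^{-1/2}\le(7K/\sqrt n)^{1/2}$. These values determine one covariate sequence, and Markov's inequality gives \eqref{eq:goal} for it. \qed

\subsection{Proof of Theorem~\ref{thm:multi}}

We run Algorithm~\ref{alg:main} with the following changes and check each step of its analysis. Let $\mathcal P$ be the simplex with vertices $a_1,\dots,a_k$. Its vertices have norm at most $1$, and it contains every $y\perp\mathbf1$ with $\|y\|\le1/k$.

The accounts are now $d\times k$ matrices $V_{\ell,j}$ and $O_j$ whose rows sum to zero. Each $y_j$ lies in $\mathcal P$ and is called fractional if it is not a vertex. Changing $y_j$ by $\epsilon$ adds $x\epsilon^\top$ to an account.

The greedy rule picks the vertex that minimizes the Frobenius norm of its running sum. The vertices have mean zero, so this norm stays at most $\sqrt n$. We use the greedy rule for all seeds if $N<d$ or $\sqrt n<8dk$, and the theorem then holds. Otherwise we set
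\[
L_\ell=2^{\ell+9}dk,\quad\theta_\ell=\frac{2^{-\ell}}{8kL_\ell},\quad\lambda_\ell=\frac{8N_\ell}{\theta_\ell}=2^{15-\ell}dk^2N,\quad\theta=\frac1{4k\sqrt n},\quad\Lambda=\frac{2d}\theta .
\]
The set $D_\ell$ is defined by $\|V_{\ell,j}\|_F\le L_\ell$, and a seed retires when $\|O_j\|_\op>2\sqrt n$.

\emph{Drift and Cancel.} The vector $y_j=-(\theta O_j+\sum_\ell\theta_\ell V_{\ell,j})^\top x$ is orthogonal to $\mathbf1$ and has norm at most $1/k$, so it lies in $\mathcal P$. The cancellation condition is $\sum_{j\in D_\ell}V_{\ell,j}(y_j'-y_j)=0$, which is still a system of $d$ equations.

While $d+1$ seeds of $D_\ell$ are fractional, choose for each a nonzero direction within the smallest face containing $y_j$. Move along a nontrivial combination of these directions that preserves the equations, until some $y_j$ reaches a smaller face. This ends with at most $d$ fractional seeds in $D_\ell$.

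We still have $d\lambda_\ell/L_\ell^2=N_{\ell+1}$ and $\|y'_j-y_j\|\le2$. The proof of Lemma~\ref{lem:cancel} therefore applies to $M_\ell=\sum_jV_{\ell,j}V_{\ell,j}^\top$.

\emph{Round.} The weights are now $k\times k$ matrices $P_j$, initially $I$. Replace $o_jo_j^\top/p_j$ by $O_jP_j^{-1}O_j^\top$, and set $\psi(P)=\tr P-k-\log\det P\ge0$. With $O'=O_j+x(a-y_j)^\top$ and $R'=O'^\top H^{-1}O'$, choose the vertex $a$ that minimizes $\tr R'$, and put $P'=I+R'$.

For $H,P\succ0$ and $R=O^\top H^{-1}O$, Schur complements show that $H-OP^{-1}O^\top\succ0$ if and only if $P\succ R$. In that case
\[
\psi(P)-\log\det(H-OP^{-1}O^\top)=\tr R+\psi(P-R)-\log\det H .
\]
This gives \eqref{eq:before} and \eqref{eq:after} with traces in place of $R$ and $R'$. A random vertex with mean $y_j$ has $\E\|a-y_j\|^2\le1$, so the rest of Lemma~\ref{lem:round} is unchanged. The proof of Lemma~\ref{lem:barrier} then gives
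\[
\sum_jO_jP_j^{-1}O_j^\top\prec\Lambda I,\qquad\sum_{j\in[N]}\psi(P_j)\le3\theta n\le\sqrt n/k .
\]

\emph{Summation.} Let $p_j=\|P_j\|_\op$. Then $\psi(p_j)\le\psi(P_j)$ and $O_jO_j^\top/p_j\preceq O_jP_j^{-1}O_j^\top$. It follows that $\sum_{j\in[N]}p_j\le4N+4\sqrt n/k$ and $\sum_j\|O_j\|_F^2/p_j\le8d^2k\sqrt n$. The active seeds therefore satisfy
\[
\sum_j\|O_j\|_F\le6d(\sqrt n+kN),\qquad\sum_j\Big\|\sum_\ell V_{\ell,j}\Big\|_F\le620\,dkN .
\]
A retired seed has $p_j>\sqrt n/(2dk)\ge4$, so there are at most $8d$ of them. Each has $\|W_{i,j}\|_\op\le620k\sqrt{dN}+4\sqrt n$. Adding these bounds and using $d\le N$ proves the theorem. \qed

\subsection{Other Proofs}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
For $N=2^b\le\sqrt n$, parts 1 and 3 of Theorem~\ref{thm:main} give $\E\|w_n\|\le C\sqrt n\min\{1,d/N\}$. Part 1 of Theorem~\ref{thm:lower} matches this, since $d-1\ge d/2$. For fixed $d$, take $N$ of order $\sqrt n$ in part 1 of Theorem~\ref{thm:main} and of order $n$ in part 2. Markov's inequality gives the upper bound in probability. The matching lower bounds are the two parts of Theorem~\ref{thm:lower}.
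\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adv}]
By Theorem~\ref{thm:main}, the $N$ imbalances sum to at most $Cd\sqrt n$ and each is at most $C\sqrt n$. This gives the upper bound. Any $2m$ of the experiments form a design with $2m$ seeds. Part 2 of Theorem~\ref{thm:lower}, with a uniform seed and $\delta=1/2$, gives the lower bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ate}]
Symmetrization gives $\E z=0$, so $\hat\tau$ is unbiased by \eqref{eq:error}. We have $z^\top\mu=\beta^\top w_n+z^\top\varepsilon$ and $\E(z^\top\varepsilon)^2\le n\sigma^2$. Now apply part 1 of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ridge}]
The matrix $\Cov(z)=\E zz^\top$ has trace $n$ and rank at most $N$. Its largest eigenvalue is thus at least $n/N$. Since $Q\preceq2I$, the first claim follows.

For the converse, round each $x_i$ to a point $\tilde x_i$ of a fixed $n^{-1/2}$-net of the unit ball, of size at most $(3\sqrt n)^d$. Then $\|X-\tilde X\|_\op\le1$, so $I+XX^\top\preceq3(I+\tilde X\tilde X^\top)$. Let $B$ have columns $(e_i,\tilde x_i)/\sqrt2$. Then $(B^\top B)^{-1}\preceq3Q$.

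\citet[Theorem 1 and equation (5)]{adenali} gives an online algorithm that, for any fixed columns of norm at most one, produces signs with $\E\exp(u^\top Bz)\le\exp(9\|u\|^2/2)$ for all $u$. For a unit vector $u$ this implies $\E\exp((u^\top Bz)^2/36)\le\sqrt2$. Draw $N$ independent copies of the algorithm's randomness, producing assignments $z^1,\dots,z^N$. Then
\[
\Pr\Big(\sum_j(u^\top Bz^j)^2>72N\Big)\le2^{N/2}e^{-2N}\le e^{-N}.
\]

There are at most $(3\sqrt n)^{dn}$ rounded sequences. For each, take a $\frac14$-net of the unit sphere of the range of $B$, of size at most $9^n$. If $N>n\log9+nd\log(3\sqrt n)$, a union bound shows that some choice of the $N$ copies works for all sequences and all net points. For this choice, $\frac1N\sum_jBz^j(Bz^j)^\top\preceq144I$. After symmetrization, $\Cov(z)\preceq144(B^\top B)^{-1}\preceq432\,Q$.
\end{proof}

\end{document}
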